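\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}

\title{On the Cost of Many Groups in Socially Fair Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Socially fair low-rank approximation asks for a $k$-dimensional subspace that minimizes the largest reconstruction error among $\ell$ groups of data. We study the time and space needed for an $\alpha$-approximation when $\ell$ is unrestricted, and find that both are governed by the quantity $k^2/\alpha^4$.

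We give an $O(\alpha)$-approximation in time $2^{O(k^2/\alpha^4)}$ times a polynomial. This exponent is optimal for algorithms that access the data by asking for the worst-off group. For explicit inputs, the exponential time hypothesis rules out time $2^{o(k^2)}$ times a polynomial for \emph{every} constant factor. In polynomial time we achieve ratio $O(k^{1/4})$ with no extra rank, and the same hypothesis makes ratio $k^{\Omega(1)}$ necessary. We then show that coresets of size independent of $\ell$ and of the dimension exist for every distortion $\alpha>\sqrt2$ and for no $\alpha<\sqrt2$. For larger $\alpha$, their optimal size is $2^{\Theta(k^2/\alpha^4)}$ up to a factor $\log\alpha$ in the exponent.
\end{abstract}

\section{Introduction}
A low-dimensional representation is often computed once and then used for a whole population. The singular value decomposition finds the $k$-dimensional subspace of least total error, but it may place much of that error on a small part of the population.

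\paragraph{Algorithmic fairness.}
In \emph{socially fair} low-rank approximation, the $n$ rows of the data are divided into groups $A^{(1)},\ldots,A^{(\ell)}$, where $A^{(i)}\in\R^{n_i\times d}$. With $P_V$ denoting the orthogonal projector onto $V$, the goal is to find a subspace $V\subseteq\R^d$ of dimension $k<d$ that minimizes
\[\cost(V)=\max_{i\in[\ell]}\|A^{(i)}-A^{(i)}P_V\|_F.\]
We write $\OPT$ for the minimum.

Song, Vakilian, Woodruff, and Zhou~\cite{SVWZ24} showed that under the exponential time hypothesis (ETH), a constant-factor approximation takes time $2^{k^{\Omega(1)}}$. They gave an approximation scheme with runtime exponential in $\poly(\ell,k,1/\eps)$. They also gave a polynomial-time algorithm that raises the rank by polylogarithmic factors and has ratio $\ell^c2^{1/c}\cdot O(k\log\log k\log d)$ for $c\in(0,1)$. Their paper ends by asking about coresets and distributed data.

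The number of groups can be very large, since groups are often defined by combinations of attributes. We therefore ask what is possible when $\ell$ is arbitrary and the output must have rank $k$.

\subsection{Our Contributions and Technical Overview}
Throughout, $\poly$ without arguments denotes a polynomial in the input length, and $c>0$ is a small absolute constant.

\paragraph{Fair low-rank approximation.}
Our first result strengthens the hardness in~\cite{SVWZ24} in both the runtime and the ratio.

\begin{theorem}\label{thm:eth}
Assume ETH.
\begin{enumerate}
\item[(a)] For every constant $\alpha\ge1$, fair low-rank approximation has no $\alpha$-approximation in time $2^{o(k^2)}\cdot\poly$.
\item[(b)] For some constant $\gamma>0$, it has no polynomial-time $k^\gamma$-approximation.
\end{enumerate}
\end{theorem}

The reduction encodes the labels of a projection game as subspaces. In dimension $O(r)$ there are $2^{\Omega(r^2)}$ subspaces of dimension $r$ with small pairwise overlap, so a label of $r^2$ bits costs only $O(r)$ dimensions. The next theorem matches part (a) at every sufficiently large constant factor.

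\begin{theorem}\label{thm:alg}
For every $\alpha\ge1$, there is an algorithm that, with probability at least $2/3$, outputs a $k$-dimensional subspace $V$ with $\cost(V)\le O(\alpha)\cdot\OPT$. Its runtime is
\[\exp\Big(O\Big(\frac{k}{\alpha^4}\cdot\min\{k,\log(2\ell)\}\Big)\Big)\cdot\poly.\]
In particular, fair low-rank approximation has a polynomial-time $O(k^{1/4})$-approximation for any number of groups.
\end{theorem}

A semidefinite relaxation leaves $k+r$ directions that it would like to keep, where $r=O(k/\alpha^2)$, and we must discard $r$ of them. If $r$ is at least about $(\log\ell)/\alpha^2$, Gaussian rounding does this safely. Otherwise we guess a subspace that is only weakly correlated with the correct one, and a second semidefinite program turns the guess into a solution.

The exponent $k^2/\alpha^4$ is unconditionally optimal when the groups are given implicitly. An \emph{audit} takes a positive semidefinite matrix $Y$ and returns the data matrix of a group maximizing $\|A^{(i)}Y^{1/2}\|_F$. For example, $Y=I-P_V$ returns the group that $V$ serves worst.

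\begin{theorem}\label{thm:audit}
Let $1\le\alpha\le c\sqrt k$. Any randomized $\alpha$-approximation algorithm that accesses the groups only through audits needs $\exp(\Omega(k^2/\alpha^4))$ of them, even for $d\le2k$. When $\OPT>0$, an $O(\alpha)$-approximation can be found with $\exp(O(k^2/\alpha^4))\cdot\poly\big(d,\log(\max_i\|A^{(i)}\|_F/\OPT)\big)$ audits.
\end{theorem}

\paragraph{Fair coresets.}
For $S\subseteq[\ell]$, let $\cost_S$ be the objective restricted to the groups in $S$. We call $S$ an \emph{$\alpha$-coreset} if $\cost(V)\le\alpha\cost_S(V)$ for every $k$-dimensional $V$. We measure size in groups, because each retained group can be thinned to $\poly(k/\eps)$ weighted rows at a further factor of $1+\eps$~\cite{CMM17}. A union of $\alpha$-coresets is an $\alpha$-coreset of the union, so servers that hold different groups can summarize them independently.

\begin{theorem}\label{thm:core}
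Let $1\le\alpha\le c\sqrt k$, suppose every group has rank at most $\rho$, and set
\[\kappa=\frac{k}{\alpha^2}\cdot\min\Big\{\rho,\frac{k}{\alpha^2}\Big\}.\]
An $O(\alpha)$-coreset of size $(2\alpha)^{O(\kappa)}$ can be computed in deterministic polynomial time. Conversely, there are inputs on which every $\alpha$-coreset has size $\min\{\ell,2^{\Omega(\kappa)}\}$. Any data structure that estimates $\cost(V)$ within a factor $\alpha$ needs $\Omega(\min\{\ell,2^{\Omega(\kappa)}\})$ bits.
\end{theorem}

Thus the exponent is $k/\alpha^2$ when the groups are single points, and its square when they are arbitrary. For points, the known tool is John's theorem in a symmetric tensor power~\cite{Bar14}. Applied to a group, it controls only the largest singular value of the residual, whereas the Frobenius norm depends on all of them. We instead select groups in every Schur module of a given degree and height. The residual of a badly represented group then determines a Young diagram whose module contradicts the selection.

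\begin{theorem}\label{thm:root}
For every $\eps\in(0,1)$, a $(\sqrt2+\eps)$-coreset of size $\exp(k^2\poly(1/\eps))$ exists. For every $\alpha<\sqrt2$ and $k\ge1$, an $\alpha$-coreset may need all $\ell$ groups, and a data structure needs $\Omega(\ell)$ bits.
\end{theorem}

So the optimal size is $2^{\Theta(k^2)}$ at every constant distortion above $\sqrt2$. At distortion $1+\eps$, summarizing each group separately is optimal up to a factor $\poly(k/\eps)$. This answers the low-rank version of the coreset question that~\cite{SVWZ24} posed for subset selection.

\subsection{Related Work}
Semidefinite relaxations for fair PCA were developed in~\cite{STM18,TSS19}, with guarantees on the rank that depend on $\ell$. See~\cite{FRBP26} for recent statistical work on worst-group objectives.

With one point per group, our problem is that of computing an outer radius. Approximation schemes for fixed $k$ appear in~\cite{HV04}. Rounding the relaxation gives ratio $O(\sqrt{\log\ell})$~\cite{NRT99,VVYZ07}, and this argument extends to groups. Keeping $k$ eigenvectors of the relaxed solution gives ratio $\sqrt{k+1}$. Hardness was known for constant factors~\cite{BGK00} and for a small power of $\log\ell$~\cite{VVYZ07}, and projection games were used for $\ell_p$ subspace approximation in~\cite{GRSW16}.

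For hyperplanes, $k=d-1$, Brieden et al.~\cite{BGK01} showed that optimizing in random directions is the best polynomial-time strategy in the oracle model. In that case their method and Gaussian rounding already combine to give ratio $O(d^{1/4})$. Our algorithm builds on both ideas. Its new ingredient is a guessing step that works in arbitrary codimension.

Strong coresets for $\ell_p$ subspace approximation have been studied extensively for finite $p$~\cite{WY25,LMW26}. For $p=\infty$, streaming coresets with distortion polynomial in $k$ and logarithmic factors appear in~\cite{EMK24}. The closest predecessors of Theorem~\ref{thm:core} are Barvinok's approximations of convex bodies~\cite{Bar14} and the spectral spanners of~\cite{IMOR20}, both of which select from a set of vectors. Our local search adapts the one for volumetric spanners in~\cite{BMV23}. The constant $\sqrt2$, and the idea of its lower bound, come from farthest-point queries~\cite{AS15}.

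\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\ip{X}{Y}=\tr(X^\top Y)$. Let $Q_V=I-P_V$ and $B_i=(A^{(i)})^\top A^{(i)}$. For $Y\succeq0$, define
\[h(Y)=\max_{i\in[\ell]}\ip{B_i}{Y},\qquad h_S(Y)=\max_{i\in S}\ip{B_i}{Y}.\]
The function $h$ is monotone and sublinear, and $\cost(V)^2=h(Q_V)$.

Inputs are rational. Hence either the data has rank at most $k$, which is trivial, or $\OPT\ge2^{-\poly}$. We describe semidefinite programs, eigendecompositions, and Gaussian samples as exact, since precision $2^{-\poly}$ affects only constants. The $o(\cdot)$ in Theorem~\ref{thm:eth} has a computable rate, as is customary. Our reductions are deterministic, so randomized ETH gives the same bounds for randomized algorithms.

\begin{fact}\label{fact:gauss}
There is a constant $C_0\ge1$ such that the following hold for a standard Gaussian matrix $G\in\R^{m\times r}$.
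\begin{enumerate}
\item[(i)] For fixed $T$, with probability at least $0.9$, every unit vector $y$ satisfies $\big|\|TGy\|-\|T\|_F\big|\le C_0\|T\|\sqrt r$.
\item[(ii)] If $0\preceq M\preceq I$, then $\Pr[\ip{M}{GG^\top}\ge u]\le\exp(r\tr(M)/2-u/4)$.
\item[(iii)] If $\mathcal S=-\mathcal S$ is measurable, then $\Pr[G\in Z+\mathcal S]\ge e^{-\|Z\|_F^2/2}\Pr[G\in\mathcal S]$.
\end{enumerate}
\end{fact}

Part (i) is the general matrix deviation inequality~\cite[Chapter 11]{Ver18}. Part (ii) is Markov's inequality applied to $\mathbb E\exp(\ip{M}{GG^\top}/4)=\det(I-M/2)^{-r/2}\le e^{r\tr(M)/2}$. Part (iii) follows by averaging the Gaussian densities at $Z+X$ and $Z-X$.

\begin{lemma}\label{lem:overlap}
There is a constant $c_0\in(0,1)$ with the following property. Let $\eta\in(0,1]$ and $1\le r\le c_0\eta m$. If $R$ is a fixed rank-$r$ projector on $\R^m$ and $P$ is a uniformly random one, then $\Pr[\ip{R}{P}>\eta r]\le e^{-\eta rm/64}$.
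\end{lemma}
\begin{proof}
Let $P$ project onto the column span of $G$. For small $c_0$, Fact~\ref{fact:gauss}(i) gives $\sigma_{\min}(G)\ge\sqrt m/2$ with probability at least $1/2$. This event is independent of $P$ and implies $P\preceq4GG^\top/m$. So the probability in question is at most
\[2\Pr[\ip{R}{GG^\top}\ge\eta rm/4]\le2\exp(r^2/2-\eta rm/16).\]
This is at most $e^{-\eta rm/64}$ when $c_0\le1/64$.
\end{proof}

\begin{lemma}\label{lem:net}
For $r\le m$ and $\delta\in(0,1/2]$, one can list in time $(1/\delta)^{O(mr)}$ a set of rational rank-$r$ projectors on $\R^m$ that is a $\delta$-net, in operator norm, of all rank-$r$ projectors.
\end{lemma}
\begin{proof}
Let $F\in\R^{m\times r}$ have orthonormal columns, and let $H=C/\delta$ for a large constant $C$. Round the entries of $H\sqrt mF$ to adjacent integers, independently and without bias. With positive probability the error has operator norm $O(\sqrt m)$~\cite[Theorem 4.4.5]{Ver18}. The projector onto the span of the rounded matrix is then within $\delta$ of $FF^\top$. It therefore suffices to list the rank-$r$ integer matrices of Frobenius norm at most $2H\sqrt{mr}$, and there are $O(H)^{mr}$ of them.
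\end{proof}

\section{Socially Fair Low-Rank Approximation}

\subsection{Lower Bounds}
A \emph{projection game} consists of a bipartite multigraph $(\mathcal U,\mathcal W,\mathcal E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies the edge $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The \emph{value} is the largest fraction of edges that one labeling satisfies. We use three known results.

\begin{theorem}[\cite{GLRSW24}]\label{thm:pih}
Under ETH, there is $\eps_0>0$ such that, for computable $f$, no algorithm with runtime $f(M)|\Sigma|^{O(1)}$ distinguishes satisfiable 2-CSPs with $M$ variables over $\Sigma$ from those in which every assignment violates an $\eps_0$ fraction of the constraints.
\end{theorem}

\begin{theorem}[\cite{Rao11}]\label{thm:rep}
If a projection game has value at most $1-\eps$, then its $s$-fold parallel repetition has value at most $\exp(-\Omega(\eps^2s))$.
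\end{theorem}

\begin{theorem}[\cite{MR10}; see also \cite{Mos15}]\label{thm:mr}
For $\eps\ge N^{-c}$, 3-SAT formulas of size $N$ reduce to projection games with $\poly(N)$ edges, in which the degrees and $\log|\Sigma|$ are at most $\poly(1/\eps)$. Satisfiable formulas give value $1$, and unsatisfiable ones give value at most $\eps$. The reduction takes time $\poly(N,|\Sigma|)$.
\end{theorem}

Both parts of Theorem~\ref{thm:eth} follow from one reduction.

\begin{lemma}\label{lem:red}
Given a rational $\eta\in(0,1/2)$ and a projection game with left degrees at most $t$ and $|\Sigma|\ge2$, one can construct in time $\poly(|\mathcal E|)\cdot|\Sigma|^{t\poly(1/\eta)}$ an instance with $k=O(|\mathcal W|\sqrt{\log|\Sigma|}/\eta^2)$ that has the following properties. If the game has value $1$, then $\OPT^2\le1$. If it has value at most $\eta^3$, then $\OPT^2\ge1/(12\eta)$.
\end{lemma}
\begin{proof}
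Set $r=\lceil\sqrt{\ln|\Sigma|}\rceil$ and $m=\lceil Cr/\eta^2\rceil$ for a large constant $C$. Let $\mathcal N$ be the net of Lemma~\ref{lem:net} with $\delta=\eta^2/4$, so that $|\mathcal N|\le|\Sigma|^{\poly(1/\eta)}$. Greedily choose codewords $P_b\in\mathcal N$, for $b\in\Sigma$, such that
\begin{equation}\label{eq:code}
\ip{P_b}{P_{b'}}\le\eta^2r/2\qquad(b\ne b').
\end{equation}
This never gets stuck. Since $|\Sigma|e^{-\eta^2rm/256}<1$, Lemma~\ref{lem:overlap} gives a projector with overlap at most $\eta^2r/4$ with all earlier codewords, and moving it into $\mathcal N$ adds at most $\delta r$.

\emph{Construction.} The ambient space has one block $\R^m$ for each $v\in\mathcal W$. Thus $d=m|\mathcal W|$, and we set $k=d-r$. Let $\mu_v=\deg(v)/|\mathcal E|$, and let $R^{[v]}$ denote the matrix $R$ placed in diagonal block $v$. Consider $u\in\mathcal U$, with edges $e_1,\ldots,e_s$ ending at $v_1,\ldots,v_s$. For each $(R_1,\ldots,R_s)\in\mathcal N^s$, create a group with Gram matrix
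\[B=\frac1\nu\sum_{j=1}^s\frac{R_j^{[v_j]}}{\mu_{v_j}},\qquad
\nu=\max\Big\{\eta rs,\ \max_{a\in\Sigma}\sum_{j=1}^s\ip{R_j}{P_{\pi_{e_j}(a)}}\Big\}.\]
Its rows are those of the matrices $(\nu\mu_{v_j})^{-1/2}R_j^{[v_j]}$. We analyze these exact groups. Rounding the scalars down to rationals then lowers squared costs by at most a factor of two.

\emph{Completeness.} Let $b(\cdot)$ be a labeling that satisfies every edge, and let $F_b\in\R^{m\times r}$ be an orthonormal basis for $P_b$. Stack the blocks $\sqrt{\mu_v}F_{b(v)}$ into $X\in\R^{d\times r}$. Then $Q=XX^\top$ is a rank-$r$ projector with diagonal blocks $\mu_vP_{b(v)}$. Taking $a=b(u)$ in the definition of $\nu$ shows that $\ip{B}{Q}\le1$ for every group.

\emph{Soundness.} Let $Q$ be any rank-$r$ projector, and let $Z_v$ be its diagonal block $v$ divided by $\mu_v$. Then $\sum_v\mu_v\tr Z_v=r$. Since $Z_v\succeq0$ has rank at most $r$, some $R_v\in\mathcal N$ has $\ip{R_v}{Z_v}\ge\tr(Z_v)/2$. Define the list $\Lambda_v=\{b:\ip{R_v}{P_b}>\eta r\}$. By Cauchy--Schwarz and \eqref{eq:code},
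\[|\Lambda_v|\eta r\le\sqrt r\,\Big\|\sum_{b\in\Lambda_v}P_b\Big\|_F\le r\sqrt{|\Lambda_v|+|\Lambda_v|^2\eta^2/2},\]
so $|\Lambda_v|\le2/\eta^2$.

Let $g_u$ be the maximum, over $a\in\Sigma$, of the number of edges $e=(u,v)$ with $\pi_e(a)\in\Lambda_v$. Give each $u$ a maximizing label, and give each $v$ with a nonempty list a random label from it. This satisfies at least $(\eta^2/2)\sum_ug_u$ edges in expectation. Hence $\sum_ug_u\le2\eta|\mathcal E|$.

Let $B^u$ be the group at $u$ whose tuple is $(R_{v_1},\ldots,R_{v_s})$, and let $\nu_u$ be its normalizer. Then $\nu_u\le\eta r\deg(u)+rg_u$, so $\sum_u\nu_u\le3\eta r|\mathcal E|$. On the other hand,
\[\sum_u\nu_u\ip{B^u}{Q}=\sum_{(u,v)\in\mathcal E}\ip{R_v}{Z_v}\ge\frac{r|\mathcal E|}{2}.\]
Therefore $h(Q)\ge1/(6\eta)$ before the scalars are rounded, and $h(Q)\ge1/(12\eta)$ afterwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
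(a) Fix $\eta<1/(12\alpha^2)$ and take a 2-CSP from Theorem~\ref{thm:pih}. Form the game whose left vertices are the constraints, labeled by satisfying pairs, and whose right vertices are the variables. It has left degree two, and its value is either $1$ or at most $1-\eps_0/2$. By Theorem~\ref{thm:rep}, a constant number of repetitions lowers the latter value to $\eta^3$.

Lemma~\ref{lem:red} now gives an instance of size $(M|\Sigma|)^{O(1)}$ with $k^2\le M^{O(1)}\log|\Sigma|$, where the constants depend only on $\alpha$. Once $k$ exceeds a threshold depending only on $M$, a function $2^{o(k^2)}$ is at most $|\Sigma|$. So an $\alpha$-approximation in time $2^{o(k^2)}\cdot\poly$ would contradict Theorem~\ref{thm:pih}.

(b) Apply Theorem~\ref{thm:mr} and Lemma~\ref{lem:red} with $\eps=\eta^3$ and $\eta=\Theta(N^{-c'})$, for a sufficiently small constant $c'>0$. The instance is built in time $2^{O(N^{1/4})}$, has $k\le\poly(N)$, and has gap $\Omega(N^{c'/2})$. For small $\gamma$, the gap exceeds $k^\gamma$. A polynomial-time $k^\gamma$-approximation would then decide 3-SAT in time $2^{O(N^{1/4})}$, contradicting ETH.
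\end{proof}

We next prove the lower bound of Theorem~\ref{thm:audit}.

\begin{lemma}\label{lem:audit}
For $1\le\alpha\le c\sqrt k$, finding an $\alpha$-approximation with probability $2/3$ takes $\exp(\Omega(k^2/\alpha^4))$ audits.
\end{lemma}
\begin{proof}
Set $\eta=1/(4\alpha^2)$, $r=\lfloor c_0\eta k\rfloor$, and $d=k+r$. Let $\mathcal N$ be a $\frac12$-net of rank-$r$ projectors on $\R^d$. The \emph{full} instance has the Gram matrices $\mathcal N\cup\{\eta I\}$. To obtain the \emph{planted} instance, draw a random rank-$r$ projector $P$ and delete every $R\in\mathcal N$ with $\ip{R}{P}>\eta r$. The planted instance has $\OPT^2=\eta r$. In both instances, audits break ties by the same fixed order.

Fix the coins of an algorithm that makes at most $q$ audits, and run it on the full instance. It sees at most $q$ groups and outputs some $V$. Choose $R_0\in\mathcal N$ with $\ip{R_0}{Q_V}\ge r/2$. By Lemma~\ref{lem:overlap}, with probability at least $1-(q+1)e^{-\eta rd/64}$, neither $R_0$ nor any group seen is deleted. In that case the run on the planted instance is identical, and $\cost(V)^2\ge r/2>\alpha^2\OPT^2$. Hence $q+1\ge\frac23e^{\eta rd/64}$.
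\end{proof}

\subsection{\texorpdfstring{$O(\alpha)$}{O(alpha)}-Approximation Algorithm for Fair Low-Rank Approximation}
Let $C_1=1+C_0$. Our algorithm appears in Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{$O(\alpha)$-approximation for fair low-rank approximation}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE{Groups $A^{(1)},\ldots,A^{(\ell)}$, rank $k$, parameter $\alpha\ge1$}
\ENSURE{A subspace of dimension $k$}
\STATE{Set $\theta=1/(2C_0\alpha)^2$. Let $Y$ minimize $h(Y)$ subject to $0\preceq Y\preceq I$ and $\tr Y=d-k$.}
\STATE{Let $L$ be spanned by the eigenvectors of $Y$ with eigenvalue below $\theta$. Set $m=\dim L$, $r=m-k$, and $Y_L=P_LYP_L$.}
\STATE{If $r\le0$, return any $k$-dimensional subspace containing $L$.}\label{line:easy}
\STATE{If $r\ge\theta\ln(10\ell)$, let $U$ be the column span of $Y_L^{1/2}G$ for a Gaussian $G\in\R^{d\times r}$, and return $L\cap U^\perp$.}\label{line:round}
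\FOR{$\lceil3\exp(2C_1^2\theta mr)\rceil$ trials}
\STATE{Draw a uniformly random $r$-dimensional subspace $U\subseteq L$.}
\STATE{Let $Z$ minimize $h(Z)$ subject to $0\preceq Z\preceq\frac{10}{\theta}I$ and $x^\top Zx\ge\|x\|^2$ for all $x\in U\oplus L^\perp$.}
\STATE{Record the span of the $k$ lowest eigenvectors of $Z$.}
\ENDFOR
\STATE{Return the recorded subspace of least cost.}
\end{algorithmic}
\end{algorithm}

Let $V^*$ be an optimal subspace. Since $Q_{V^*}$ is feasible for the first program, $h(Y)\le\OPT^2$. Also $Q_L\preceq Y/\theta$, so Line~\ref{line:easy} has squared cost at most $\OPT^2/\theta$. From now on assume $r\ge1$. The $d-m$ eigenvalues of $Y$ outside $L$ are at most one, so
\begin{equation}\label{eq:r}
r\le\tr Y_L\le\theta m,\qquad\text{and hence}\qquad m\le2k.
\end{equation}

\begin{lemma}\label{lem:round}
With probability at least $0.8$, the subspace returned in Line~\ref{line:round} has dimension $k$ and squared cost at most $25\,\OPT^2/\theta$.
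\end{lemma}
\begin{proof}
Let $T=Y_L^{1/2}$. Then $\|T\|_F\ge\sqrt r$ and $C_0\|T\|\le1/2$. By Fact~\ref{fact:gauss}(i), with probability at least $0.9$ all $r$ singular values of $TG$ are at least $\sqrt r/2$. In that case $\dim U=r$ and $P_U\preceq\frac4rTGG^\top T$.

Each matrix $M_i=TB_iT/\OPT^2$ has trace at most one. By Fact~\ref{fact:gauss}(ii) and a union bound, with probability at least $0.9$ we have $\ip{M_i}{GG^\top}\le2r+4\ln(10\ell)$ for all $i$. The squared cost is then
\[h(Q_L+P_U)\le\Big(\frac1\theta+8+\frac{16\ln(10\ell)}{r}\Big)\OPT^2\le\frac{25}{\theta}\OPT^2.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:guess}
With probability at least $0.8\exp(-2C_1^2\theta mr)$, a trial records a subspace of squared cost at most $10\,\OPT^2/\theta$.
\end{lemma}
\begin{proof}
The space $L\cap(V^*)^\perp$ has dimension at least $m-k=r$. Let $U^*$ be an $r$-dimensional subspace of it. We first show that, with the stated probability,
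\begin{equation}\label{eq:corr}
\|P_{U^*}u\|^2\ge\frac\theta9\|u\|^2\qquad\text{for all }u\in U.
\end{equation}
Identify $L$ with $\R^m$. Let $F\in\R^{m\times r}$ be an orthonormal basis of $U^*$, and realize $U$ as the column span of a Gaussian $G\in\R^{m\times r}$. By Fact~\ref{fact:gauss}(i), the symmetric set
\[\mathcal S=\{X:\|X\|\le C_1\sqrt m,\ \|F^\top X\|\le C_1\sqrt r\}\]
has Gaussian measure at least $0.8$. Put $t=2C_1\sqrt{\theta m}$. By Fact~\ref{fact:gauss}(iii), $G\in tF+\mathcal S$ with probability at least $0.8e^{-t^2r/2}$. On this event, \eqref{eq:r} shows that every unit vector $y$ satisfies
\[\|F^\top Gy\|\ge t-C_1\sqrt r\ge C_1\sqrt{\theta m},\qquad\|Gy\|\le t+C_1\sqrt m\le3C_1\sqrt m.\]
This proves \eqref{eq:corr}.

Now let $x=u+v$ with $u\in U$ and $v\in L^\perp$. Since $L$ is invariant under $Y$, we have $x^\top Yx\ge\theta\|v\|^2$. Since $U^*$ is orthogonal to both $V^*$ and $v$,
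\[x^\top Q_{V^*}x\ge\|P_{U^*}x\|^2=\|P_{U^*}u\|^2\ge\frac\theta9\|u\|^2.\]
Thus $(Y+9Q_{V^*})/\theta$ is feasible for the second program, and $h(Z)\le10\,\OPT^2/\theta$. The space $U\oplus L^\perp$ has dimension $d-k$, so by the Courant--Fischer theorem, $Z$ has $d-k$ eigenvalues that are at least one. The recorded subspace $V$ therefore satisfies $Q_V\preceq Z$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:alg} and~\ref{thm:audit}]
Correctness follows from Lemmas~\ref{lem:round} and~\ref{lem:guess}. By \eqref{eq:r}, we always have $\theta mr\le4\theta^2k^2$. The loop is reached only if $r<\theta\ln(10\ell)$, and then also $\theta mr\le2\theta^2k\ln(10\ell)$. This gives the runtime in Theorem~\ref{thm:alg}, which is polynomial for $\alpha=k^{1/4}$.

For Theorem~\ref{thm:audit}, omit Line~\ref{line:round}. An audit supplies the value and a subgradient of $h$, so the ellipsoid method solves each program within the stated polynomial bound. The lower bound is Lemma~\ref{lem:audit}.
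\end{proof}

\section{Socially Fair Coresets}

\subsection{Lower Bounds}
Call a family of $J$ groups \emph{$\alpha$-separated} if, for each group $i$, there is a $k$-dimensional $V_i$ on which the error of group $i$ is more than $\alpha$ times that of every other group. An $\alpha$-coreset of such a family must contain all $J$ groups.

Moreover, suppose an arbitrary subset of the groups is replaced by zero matrices. Then an estimate in $[\cost(V_i)/\alpha,\cost(V_i)]$ reveals whether group $i$ was replaced. A data structure that answers each query correctly with probability $2/3$ therefore solves the indexing problem, and so uses $\Omega(J)$ bits~\cite{KNR99}. Since subfamilies remain separated, the lower bounds in Theorems~\ref{thm:core} and~\ref{thm:root} follow from the next lemma.

\begin{lemma}
For $1\le\alpha\le c\sqrt k$, there is an $\alpha$-separated family of $2^{\Omega(\kappa)}$ groups of rank at most $\rho$. For $\alpha<\sqrt2$ and $k\ge1$, there are arbitrarily large $\alpha$-separated families.
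\end{lemma}
\begin{proof}
Set $\eta=1/(2\alpha^2)$, $r=\min\{\rho,\lfloor c_0\eta k\rfloor\}$, and $d=k+r$. By Lemma~\ref{lem:overlap} and a union bound, there are $\lfloor e^{\eta rd/128}\rfloor$ rank-$r$ projectors $P_i$ with pairwise inner products at most $\eta r$. Take $A^{(i)}=P_i$ and $V_i=\ker P_i$. On $V_i$, group $i$ has squared error $r$, and every other group has squared error at most $\eta r$.

For the second claim, let $e_0,e_1,\ldots$ be coordinate vectors and let group $i$ be the single row $te_0+e_i$. Let $V_i$ be spanned by $te_0-e_i$ and $k-1$ unused coordinate vectors. The error of group $i$ is $2t/\sqrt{t^2+1}$, while that of group $j\ne i$ is at most $\|e_i+e_j\|=\sqrt2$. Take $t$ large.
\end{proof}

\subsection{Dimensionality Reduction}
Our basic selection tool is a local search on determinants.

\begin{lemma}\label{lem:local}
Let $H_1,\ldots,H_\ell\succeq0$ and $\zeta\ge0$. For a multiset $S$ of $s$ indices, write $M=\zeta I+\sum_{j\in S}H_j$. Suppose that $M$ is invertible and that no exchange of one index more than doubles $\det M$. If $\sum_{j\in S}\tr(M^{-1}H_j)\le s/2$, then $\tr(M^{-1}H_i)\le3$ for every $i$.
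\end{lemma}
\begin{proof}
Choose $j\in S$ with $\tr(M^{-1}H_j)\le1/2$, and let $M'=M-H_j$. Then $0\prec M'\preceq M$ and $\det M'\ge\frac12\det M$. Hence
\[2\det M\ge\det(M'+H_i)\ge\det(M')\big(1+\tr(M'^{-1}H_i)\big)\ge\tfrac12\det(M)\big(1+\tr(M^{-1}H_i)\big).\qedhere\]
\end{proof}

For rational data, repeated exchanges reach such a multiset from any invertible start in polynomially many steps. Taking $\zeta=0$ gives a version of John's theorem.

\begin{corollary}\label{cor:john}
Given positive semidefinite $D\times D$ matrices $H_i$, one can find in polynomial time a multiset $S$ of $2D$ indices with the following property. The range of $M=\sum_{j\in S}H_j$ contains that of every $H_i$, and $\tr(M^\dagger H_i)\le3$. In particular, $H_i\preceq3M$.
\end{corollary}
\begin{proof}
Restrict to the sum of the ranges, which is already spanned by at most $D$ of them. Apply Lemma~\ref{lem:local} with $s=2D$, noting that $\sum_{j\in S}\tr(M^\dagger H_j)\le D$.
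\end{proof}

Taking $\zeta>0$ removes the dependence on $d$.

\begin{lemma}\label{lem:dim}
In polynomial time, one can find a subspace $W_0$ of dimension at most $2k$ and a set $S_0$ of at most $4k$ groups such that $\Delta:=\max_i\|A^{(i)}Q_{W_0}\|_F\le7\cost_{S_0}(V)$ for every $k$-dimensional $V$.
\end{lemma}
\begin{proof}
If the data has rank at most $2k$, take $W_0$ to be its row space. Otherwise, for $\zeta>0$, run the local search on the matrices $B_i$ with $s=4k$. Let $S$ be the result, and let $\tau$ be the sum of all but the $k$ largest eigenvalues of $B_S=\sum_{j\in S}B_j$. Call $\zeta$ \emph{large} if $\tau\le k\zeta$, and \emph{small} otherwise.

If $\zeta$ is large, then $\tr(M^{-1}B_S)\le k+\tau/\zeta\le s/2$, so Lemma~\ref{lem:local} applies. The $(2k+1)$-st eigenvalue of $B_S$ is at most $\tau/k\le\zeta$. Hence the span $W$ of the top $2k$ eigenvectors satisfies $Q_W\preceq2\zeta M^{-1}$, and $h(Q_W)\le6\zeta$.

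If $\zeta$ is small, then every $k$-dimensional $V$ has $4k\cdot h_S(Q_V)\ge\ip{B_S}{Q_V}\ge\tau>k\zeta$. So $h_S(Q_V)>\zeta/4$.

Every $\zeta\ge4h(I)$ is large. Since the data has rank above $2k$, we have $h(Q_W)\ge2^{-\poly}$ whenever $\dim W\le2k$, so some $\zeta=2^{-\poly}$ is small. By scanning powers of two, we find a small $\zeta$ for which $2\zeta$ is large. Take $S_0$ from $\zeta$ and $W_0$ from $2\zeta$. Then $\Delta^2\le12\zeta\le48\cost_{S_0}(V)^2$.
\end{proof}

\subsection{Selecting Groups in Schur Modules}
We recall some standard representation theory; see~\cite{Mac95,GW09}. For a partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of $N$ with at most $m$ parts, let $s_\lambda(x_1,\ldots,x_m)$ be the Schur polynomial, and let $f_\lambda$ be the number of standard Young tableaux of shape $\lambda$.

\begin{fact}\label{fact:schur}
There is a polynomial map $\Phi_\lambda:\R^{m\times m}\to\R^{D_\lambda\times D_\lambda}$ that preserves products and transposes, and hence positive semidefiniteness. Moreover:
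\begin{enumerate}
\item[(i)] $\tr\Phi_\lambda(X)$ equals $s_\lambda$ evaluated at the eigenvalues of $X$.
\item[(ii)] $s_\lambda$ has nonnegative integer coefficients and contains the monomial $\prod_ax_a^{\lambda_a}$.
\item[(iii)] $\sum_\lambda f_\lambda s_\lambda(x)=(x_1+\cdots+x_m)^N$.
\item[(iv)] $D_\lambda=\frac{f_\lambda}{N!}\prod_a\prod_{b=1}^{\lambda_a}(m+b-a)$.
\item[(v)] For $r\le m$, the sum of $D_\lambda$ over partitions with at most $r$ parts is at most $\binom{mr+N-1}{N}$.
\end{enumerate}
\end{fact}

Part (v) holds because these modules occur in the space of degree-$N$ forms on $m\times r$ matrices. There, the module for $\lambda$ is the space of $\mathrm{GL}_r$ highest-weight vectors of weight $\lambda$, which is cut out by explicit rational linear equations. So the quadratic form of $\Phi_\lambda(B)$ can be computed in time polynomial in $\binom{mr+N-1}{N}$ and the length of $B$. The basis need not be orthonormal, since Corollary~\ref{cor:john} is invariant under congruence.

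The following lemma is the main step. Its statement does not involve low-rank approximation.

\begin{lemma}\label{lem:schur}
Let $B_1,\ldots,B_\ell$ be positive semidefinite $m\times m$ matrices of rank at most $\rho$, and let $1\le\beta\le m$. Set $q=\lceil m/\beta\rceil$, $r=\min\{\rho,q\}$, and $N=rq$. In polynomial time, one can find a set $S$ of size $(2\beta)^{O(N)}$ such that $h(Y)\le160\beta\cdot h_S(Y)$ for all $Y\succeq0$.
\end{lemma}
\begin{proof}
Apply Corollary~\ref{cor:john} to the matrices $B_i$, obtaining $S_1$ and $M$. For each partition $\lambda$ of $N$ with at most $r$ parts, apply it to the matrices $\Phi_\lambda(B_i)$, obtaining $S_\lambda$. Let $S$ consist of all selected indices. Since $mr\le\beta N$,
\[|S|\le2m+2\binom{mr+N-1}{N}\le(2\beta)^{O(N)}.\]
If this bound exceeds $\ell$, we return $S=[\ell]$ without computing anything. The runtime is therefore polynomial.

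By homogeneity, it suffices to prove $\ip{B_i}{Y}\le160\beta$ whenever $h_S(Y)\le1$. Let $x_1\ge\cdots\ge x_m\ge0$ be the eigenvalues of $B_iY$, so that $\ip{B_i}{Y}=\sum_ax_a$. We derive two constraints on them.

First, the numbers $\sqrt{x_a}$ are the singular values of $B_i^{1/2}Y^{1/2}$. By Cauchy--Schwarz for the nuclear norm,
\begin{equation}\label{eq:sqrt}
\sum_a\sqrt{x_a}\le\|B_i^{1/2}(M^\dagger)^{1/2}\|_F\,\|M^{1/2}Y^{1/2}\|_F\le\sqrt{3\cdot2m}.
\end{equation}

Second, each $j\in S_\lambda$ has $\tr(B_jY)\le1$, so $\tr\Phi_\lambda(B_jY)\le1/f_\lambda$ by Fact~\ref{fact:schur}(i)--(iii). Using $\Phi_\lambda(B_i)\preceq3\sum_{j\in S_\lambda}\Phi_\lambda(B_j)$, then Fact~\ref{fact:schur}(iv) and $N!\ge(N/e)^N$, we obtain
\[\prod_ax_a^{\lambda_a}\le s_\lambda(x)=\ip{\Phi_\lambda(B_i)}{\Phi_\lambda(Y)}\le\frac{6D_\lambda}{f_\lambda}\le6\prod_a\Big(\frac{e(m+\lambda_a)}{N}\Big)^{\lambda_a}.\]
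Since $(20/e)^N>6$, no partition $\lambda$ of $N$ with at most $r$ parts can satisfy
\begin{equation}\label{eq:bad}
x_a\ge\frac{20(m+\lambda_a)}{N}\qquad\text{for all $a$ with $\lambda_a>0$.}
\end{equation}

Call an index $a$ \emph{heavy} if $x_a\ge80m/N$, and \emph{light} otherwise. There are at most $\rho$ heavy indices, and by \eqref{eq:sqrt} there are at most $\sqrt N\le q$. So there are at most $r$. For heavy $a$, set $n_a=\lfloor Nx_a/40\rfloor$. These integers are nonincreasing and satisfy
\[n_a\ge\frac{Nx_a}{80},\qquad\frac{20(m+n_a)}{N}\le\frac{x_a}{4}+\frac{x_a}{2}\le x_a.\]
If $\sum_an_a\ge N$, deleting boxes from the Young diagram $(n_a)$ would leave a partition of $N$ that satisfies \eqref{eq:bad}. Hence $\sum_an_a<N$, and the heavy eigenvalues sum to at most $80$.

It remains to bound the light eigenvalues. If $r=\rho$, they sum to at most $80\rho m/N=80m/q\le80\beta$. If $r=q$, then by \eqref{eq:sqrt} they sum to at most $\sqrt{80m/N}\cdot\sqrt{6m}\le22m/q\le22\beta$. In both cases, $\sum_ax_a\le160\beta$.
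\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:core}]
Take $W_0$, $S_0$, and $\Delta$ from Lemma~\ref{lem:dim}. Apply Lemma~\ref{lem:schur} to the matrices $P_{W_0}B_iP_{W_0}$, viewed as operators on $W_0$, with $\beta=\min\{\alpha^2,\dim W_0\}$. Let $S$ be the union of the result and $S_0$. Then $|S|\le(2\alpha)^{O(\kappa)}$.

For every $i$ and $V$, the norms $\|A^{(i)}Q_V\|_F$ and $\|A^{(i)}P_{W_0}Q_V\|_F$ differ by at most $\Delta$. Using $Y=P_{W_0}Q_VP_{W_0}$ in Lemma~\ref{lem:schur} gives
\[\cost(V)\le\Delta+\sqrt{160}\,\alpha\big(\cost_S(V)+\Delta\big)\le O(\alpha)\cost_S(V).\qedhere\]
\end{proof}

\subsection{Coresets with Distortion \texorpdfstring{$\sqrt2+\eps$}{sqrt(2)+eps}}
To reach the threshold, we repeatedly cluster the groups and enlarge the subspace. We stop when the residuals in a cluster are negligible or point in many different directions.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:root}]
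Assume $\eps\le1/100$, and take $W_0$ and $\Delta$ from Lemma~\ref{lem:dim}. We process pairs $(\mathcal C,W)$ with $\mathcal C\subseteq[\ell]$ and $W\supseteq W_0$, starting from $([\ell],W_0)$. For a query $V$ and $i\in\mathcal C$, write
\[z=\cost(V),\qquad E_i=A^{(i)}Q_W,\qquad t_i=\|E_i\|_F,\qquad u_i=\|A^{(i)}P_WQ_V\|_F.\]
Then $t_i\le\Delta\le7z$ and $u_i\le8z$, and the error of group $i$ lies between $u_i-t_i$ and $u_i+t_i$.

\emph{Clustering.} Let $m=\dim W$. We split $\mathcal C$ into $(1/\eps)^{O(m^2)}$ cells so that, for $i,j$ in the same cell and every $V$,
\begin{equation}\label{eq:cell}
|u_i-u_j|\le\eps z,\qquad|t_i-t_j|\le\eps z.
\end{equation}
Apply Corollary~\ref{cor:john} to the matrices $P_WB_iP_W$ for $i\in\mathcal C$, and put $T=M/(2m)$. Let $H_i$ be the positive semidefinite square root of $(T^\dagger)^{1/2}B_i(T^\dagger)^{1/2}$, an operator on $W$. Then
\[\|H_i\|_F\le\sqrt{6m},\qquad u_i=\|H_iT^{1/2}Q_V\|_F,\qquad\|T^{1/2}Q_V\|_F\le8z.\]
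So it suffices to cluster the $H_i$ to diameter $\eps/8$ in operator norm, and the $t_i$ to diameter $\eps\Delta/7$. A packing argument gives the stated number of cells. Indeed, the Frobenius ball of radius $3\sqrt m$ in $\R^{m\times m}$ has volume $O(1/\sqrt m)^{m^2}$. The operator-norm unit ball has volume $\Omega(1/\sqrt m)^{m^2}$, by Fact~\ref{fact:gauss}(i) and because the Gaussian density is at most one.

We treat each cell $\mathcal D$ according to one of three cases, and let $S$ be the set of all groups kept.

\emph{Case 1: some $j\in\mathcal D$ has $t_j\le\eps\Delta$.} Keep $j$ and stop. By \eqref{eq:cell}, every $i\in\mathcal D$ has error at most $u_j+t_j+2\eps z\le\cost_S(V)+16\eps z$.

Otherwise, define $F_i=E_i^\top E_i/t_i^2$, which has trace one, and let
\[\mathcal X=\{X:0\preceq X\preceq Q_W,\ \tr X\le k\},\qquad\omega=\max_{X\in\mathcal X}\min_{i\in\mathcal D}\ip{F_i}{X}.\]

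\emph{Case 2: $\omega\ge\eps^2$.} Take a maximizer $X$, and let $U\subseteq W^\perp$ be spanned by its eigenvectors with eigenvalue at least $\eps^2/2$. Then $\dim U\le2k/\eps^2$, and $\ip{F_i}{P_U}\ge\eps^2/2$ for all $i\in\mathcal D$. Recurse on $(\mathcal D,W\oplus U)$. This multiplies every $t_i^2$ by at most $1-\eps^2/2$.

\emph{Case 3: $\omega<\eps^2$.} By the minimax theorem, some convex combination $F$ of the $F_i$ has $\ip{F}{X}<\eps^2$ for all $X\in\mathcal X$. Sample $s=\lceil k/\eps^4\rceil$ indices from this combination, and let $\bar F$ be the average of their matrices. Since $\mathbb E\|\bar F-F\|_F^2\le1/s$ and $\|X\|_F\le\sqrt k$, some sample has $\ip{\bar F}{X}\le2\eps^2$ for all $X\in\mathcal X$. Keep these groups and stop.

Given $V$, the projector $\Pi=P_{W+V}-P_W$ belongs to $\mathcal X$. So some kept $j$ has $\|E_j\Pi\|_F\le\sqrt2\,\eps t_j\le10\eps z$. The residual of this group splits as
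\[A^{(j)}Q_V=(E_j-E_j\Pi)+(A^{(j)}P_W+E_j\Pi)Q_V.\]
The rows of the first term are orthogonal to $W+V$, and the rows of the second lie in $W+V$. The two terms have norms at least $t_j-10\eps z$ and $u_j-10\eps z$. Hence $\sqrt2\,\|A^{(j)}Q_V\|_F\ge u_j+t_j-20\eps z$. By \eqref{eq:cell}, every $i\in\mathcal D$ has error at most $\sqrt2\cost_S(V)+22\eps z$.

The recursion has depth $O(\eps^{-2}\log(1/\eps))$, after which Case 1 must apply. Thus $m\le k\poly(1/\eps)$ throughout, and $|S|\le\exp(k^2\poly(1/\eps))$. Every group ends in Case 1 or Case 3, so $(1-22\eps)\cost(V)\le\sqrt2\cost_S(V)$. Rescaling $\eps$ finishes the proof.
\end{proof}

\section{Conclusion}
With an unrestricted number of groups, a large constant-factor approximation to socially fair low-rank approximation costs $2^{\Theta(k^2)}$, both in time under ETH and in space. Allowing a factor $\alpha$ lowers the exponent to about $k^2/\alpha^4$.

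Two gaps remain. For explicit inputs, we place the best polynomial-time ratio between $k^\gamma$ and $O(k^{1/4})$, but we do not determine its exponent. For coresets, our bounds differ by a factor $\log\alpha$ in the exponent. When $\rho=1$, the same factor separates the classical bounds on the number of nearly orthogonal unit vectors~\cite{Alo09}.

\begin{thebibliography}{GLRSW24}
\small
\bibitem[AS15]{AS15} P.~K. Agarwal and R.~Sharathkumar. Streaming algorithms for extent problems in high dimensions. \emph{Algorithmica}, 2015.
\bibitem[Alo09]{Alo09} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 2009.
\bibitem[Bar14]{Bar14} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{IMRN}, 2014.
\bibitem[BMV23]{BMV23} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. \emph{NeurIPS}, 2023.
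\bibitem[BGK00]{BGK00} A.~Brieden, P.~Gritzmann, and V.~Klee. Inapproximability of some geometric and quadratic optimization problems. In \emph{Approximation and Complexity in Numerical Optimization}, 2000.
\bibitem[BGK+01]{BGK01} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.
\bibitem[CMM17]{CMM17} M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. \emph{SODA}, 2017.
\bibitem[EMK+24]{EMK24} H.~Esfandiari, V.~Mirrokni, P.~Kacham, D.~P. Woodruff, and P.~Zhong. High-dimensional geometric streaming for nearly low rank data. arXiv:2406.02910, 2024.
\bibitem[FRBP26]{FRBP26} A.~Fries, M.~Reichstein, D.~Blei, and J.~Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.
\bibitem[GW09]{GW09} R.~Goodman and N.~R. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
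\bibitem[GLRSW24]{GLRSW24} V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun, and K.~Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. \emph{STOC}, 2024.
\bibitem[GRSW16]{GRSW16} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 2016.
\bibitem[HV04]{HV04} S.~Har-Peled and K.~Varadarajan. High-dimensional shape fitting in linear time. \emph{Discrete Comput. Geom.}, 2004.
\bibitem[IMOR20]{IMOR20} P.~Indyk, S.~Mahabadi, S.~Oveis Gharan, and A.~Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. \emph{SODA}, 2020.
\bibitem[KNR99]{KNR99} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
\bibitem[LMW26]{LMW26} H.~Lin, V.~Mirrokni, and D.~P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.
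\bibitem[Mac95]{Mac95} I.~G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford, 2nd edition, 1995.
\bibitem[Mos15]{Mos15} D.~Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \emph{Theory of Computing}, 2015.
\bibitem[MR10]{MR10} D.~Moshkovitz and R.~Raz. Two-query PCP with subconstant error. \emph{J. ACM}, 2010.
\bibitem[NRT99]{NRT99} A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.}, 1999.
\bibitem[Rao11]{Rao11} A.~Rao. Parallel repetition in projection games and a concentration bound. \emph{SIAM J. Comput.}, 2011.
\bibitem[STM+18]{STM18} S.~Samadi, U.~Tantipongpipat, J.~Morgenstern, M.~Singh, and S.~Vempala. The price of fair PCA: one extra dimension. \emph{NeurIPS}, 2018.
\bibitem[SVWZ24]{SVWZ24} Z.~Song, A.~Vakilian, D.~P. Woodruff, and S.~Zhou. On socially fair low-rank approximation and column subset selection. arXiv:2412.06063, 2024.
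\bibitem[TSS+19]{TSS19} U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala. Multi-criteria dimensionality reduction with applications to fairness. \emph{NeurIPS}, 2019.
\bibitem[VVYZ07]{VVYZ07} K.~Varadarajan, S.~Venkatesh, Y.~Ye, and J.~Zhang. Approximating the radii of point sets. \emph{SIAM J. Comput.}, 2007.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem[WY25]{WY25} D.~P. Woodruff and T.~Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262, 2025.
\end{thebibliography}

\end{document}
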